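# The stability thresholds of positive semidefinite Boolean quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how accurately a positive semidefinite quadratic form can be maximized over $\{-1,1\}^n$ when the answer must be stable under relative perturbations of size $\delta_n$. With unlimited computation, the best asymptotic ratio is $0$ for $\delta_n\gtrsim1/\log n$, the SDP ratio $2/\pi$ for $1/n\lesssim\delta_n\ll1/\log n$, and $1$ for $\delta_n\ll1/n$. The ratio $2/\pi$ is approached by dualizing an entropic form of the spherical constraint. The main result is the converse. For infinitely many $n$, every method with ratio $2/\pi+\varepsilon$ changes a constant fraction of its output when a bounded number of entries of some sparse input matrix are modified.

**Keywords** SDP relaxation · Boolean quadratic optimization · Sensitivity · High-dimensional expanders

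## 1 Introduction, main results

Malick [14] observed that an $n\times n$ correlation matrix has rank one exactly when its Frobenius norm is $n$, and he dualized this spherical constraint. A positive multiplier gives a solution that is Lipschitz in the data, with a bound no better than the SDP bound. Negative multipliers close the duality gap, but lead to non-convex problems. In that scheme, the guarantee of stability ends where improvement on the SDP relaxation begins.

This paper asks whether any method can be both stable and more accurate than the SDP relaxation. We answer the question for positive semidefinite objectives without side constraints, where the SDP ratio is $2/\pi$ [16]. In the worst case, a fixed improvement on $2/\pi$ forces as much instability as exact optimization does, up to a constant factor. No complexity assumption is involved.

We first give the definitions and results (Sects. 1.1 and 1.2), then construct stable methods and treat the extreme regimes (Sect. 2). For the main result, we build a family of sparse projectors (Sect. 3), extract lists of local codewords from any solution better than $2/\pi$ (Sect. 4), and show that these lists must jump (Sect. 5).

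### 1.1 Rules and their stability

For a symmetric matrix $A$, let $\|A\|$ be its Frobenius norm and set $\|A\|_B=\max\{|x^\top Ax|:x\in\{-1,1\}^n\}$. For nonzero $Q\succeq0$, we consider the problem

$$\operatorname{val}(Q)=\max\{x^\top Qx:\ x\in\{-1,1\}^n\}.$$

The relative size of a perturbation is $\delta(Q,Q')=\|Q-Q'\|_B/\operatorname{val}(Q)$.

Let $h(x,x')$ be the Hamming distance from $x$ to $\{x',-x'\}$, divided by $n$. It measures displacement on Malick's sphere, since $\|xx^\top-x'x'^\top\|^2=8n^2h(1-h)$.

A *rule* assigns a random vector $x(Q)\in\{-1,1\}^n$ to each nonzero $Q\succeq0$. It need not be computable. It has *ratio* $\rho$ if $\mathbb E\,x(Q)^\top Qx(Q)\ge\rho\operatorname{val}(Q)$ for all $Q$. We define

$$W(Q,Q')=\min\ \mathbb E\,h(x(Q),x(Q')),$$

where the minimum is over all couplings of the two outputs. This Wasserstein distance satisfies the triangle inequality. Up to the sign symmetry, $nW$ is the distance used to define the sensitivity of an algorithm [20].

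A sequence of rules, one for each $n$, is *stable at scale* $(\delta_n)$ if

$$\sup\{W(Q,Q'):\ \delta(Q,Q')\le\delta_n\}\longrightarrow0 .$$

### 1.2 The two thresholds

**Theorem 1** (Linear sensitivity beyond $2/\pi$) *Let $0<\varepsilon\le1-2/\pi$. There exist $C,\theta>0$ and, for infinitely many $n$, a family of $n\times n$ orthogonal projectors such that:*

(i) *each member has at most $C$ nonzero entries per row, and value at least $(1-\varepsilon)n$;*

(ii) *for every rule with ratio $2/\pi+\varepsilon$ on this family, there are two members $Q,Q'$ that differ in at most $C$ entries and satisfy $W(Q,Q')\ge\theta$.*

On such a pair, the rule of Sect. 2.1 has ratio at least $2/\pi-\varepsilon$ and changes only $O(\sqrt{n\log n})$ coordinates in expectation.

**Theorem 2** (Three regimes) *Let $\rho^\star$ be the supremum of the numbers $\rho$ such that some sequence of rules, stable at scale $(\delta_n)$, has ratio $\rho$ for all large $n$. Then*

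$$\rho^\star=\begin{cases}0&\text{if }\liminf\delta_n\log n>0,\\ 2/\pi&\text{if }\delta_n\log n\to0\text{ and }\liminf n\delta_n>0,\\ 1&\text{if }n\delta_n\to0.\end{cases}$$

The closest lower bounds that we know are those of Fleming and Yoshida [7] and of Yoshida and Zhang [21]. The former prove that max-cut requires polynomial sensitivity at ratios close to $1$. The latter obtain bounds of optimal order from locally testable codes, in particular for nearly optimal constraint satisfaction. Theorem 1 is sharp both in the ratio and in the order of the sensitivity.

Briët, Regev and Saket [3] proved that beating $2/\pi$ is NP-hard. From that line of work we take the idea of projecting onto a subspace whose unstructured vectors look Gaussian. Their reduction rests on parallel repetition, which turns one local change into polynomially many. This obstacle to sensitivity bounds is pointed out in [7]. Our construction has linear size and avoids it.

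## 2 Stable rules and extreme regimes

### 2.1 An entropic form of the spherical constraint

Let $\mathcal C=\{X\succeq0:\ X_{ii}=1\text{ for all }i\}$. The eigenvalues of $X\in\mathcal C$ sum to $n$, so $0\le\operatorname{tr}X\log X\le n\log n$. Equality holds on the right exactly when $X$ has rank one. We dualize this constraint. The result is the entropic regularization studied in [12]; regularizing and then rounding is also the method used for stable graph algorithms in [13].

Put $N(A)=\max_{X\in\mathcal C}|\langle A,X\rangle|$. Then

$$\|A\|_B\le N(A)\le9\|A\|_B.\tag{1}$$

Indeed $|\operatorname{tr}A|\le\|A\|_B$, so the off-diagonal part $A_0$ satisfies $\|A_0\|_B\le2\|A\|_B$. Polarization and multilinearity give $|x^\top A_0y|\le4\|A\|_B$ for Boolean $x,y$. Grothendieck's inequality, with constant less than $2$ [1], yields (1).

**Proposition 1** (SDP rule) *For $n\ge2$ and $0<\varepsilon<1$, there is a rule with ratio $(1-\varepsilon)2/\pi$ and*

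$$W(Q,Q')\le\tfrac32\sqrt{\delta(Q,Q')\log n/\varepsilon}.$$

*Proof* Let $\alpha=\varepsilon/\log n$ and $\bar Q=Q/N(Q)$. Let $X$ maximize the strictly concave Lagrangian

$$\langle\bar Q,X\rangle-\frac\alpha n(\operatorname{tr}X\log X-n\log n)$$

over $\mathcal C$. Then $\langle\bar Q,X\rangle\ge1-\varepsilon$. Output the signs of $X^{1/2}z$, with $z$ standard Gaussian. The expected value is at least $\frac2\pi\langle Q,X\rangle$ by [16].

We have $X\succ0$, because at a singular matrix the Lagrangian has infinite slope towards the identity. Adding the optimality conditions for $Q$ and $Q'$, and using (1), we get

$$\frac\alpha n\langle X-X',\log X-\log X'\rangle\le\langle\bar Q-\bar Q',X-X'\rangle\le\frac{4N(Q-Q')}{N(Q)}\le36\,\delta(Q,Q').$$

Expand the left side in the two eigenbases and use $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$. This gives $\|X^{1/2}-X'^{1/2}\|^2\le9n\,\delta(Q,Q')/\alpha$.

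Now round with the same $z$. The $i$th signs differ with probability at most half the distance between the $i$th rows of the two square roots. The Cauchy–Schwarz inequality concludes. □

### 2.2 Very small and large perturbations

The first statement is the exponential mechanism of [15].

**Proposition 2** (Gibbs rule) *For $0<\varepsilon<1$, there is a rule with ratio $1-\varepsilon$ and $W(Q,Q')\le4n\,\delta(Q,Q')/\varepsilon$.*

*Proof* Let $u(x)=x^\top Qx/\operatorname{val}(Q)$ and draw $x$ with probability proportional to $e^{nu(x)/\varepsilon}$. This law maximizes the sum of its entropy and $(n/\varepsilon)\mathbb Eu$, so $\mathbb Eu\ge1-\varepsilon\log2$. A perturbation of relative size $\delta$ changes $u$ by at most $2\delta$. It therefore multiplies each probability by at least $e^{-4n\delta/\varepsilon}$, which bounds the total variation distance. □

**Proposition 3** (The logarithm is necessary) *Let $n=2^k$ with $k\ge2$. For every rule with ratio $\rho$, there are $Q,Q'\succeq0$ of value $n$ with $\delta(Q,Q')\le4/k$ and $\rho\le1/k+2W(Q,Q')$.*

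*Proof* Index the coordinates by $\mathbb F_2^k$, and let $T_i$ be the translation by the $i$th basis vector. For $w\in\mathbb F_2^k$, set $Q_w=(\frac1k\sum_i(-1)^{w_i}T_i)^2$. Its value is $n$, attained by a character. Flipping a bit of $w$ is a perturbation of relative size at most $4/k$.

With $\gamma_{ij}(w)=\frac1n\mathbb E\,x(Q_w)^\top T_iT_jx(Q_w)$, we have

$$\rho\le\frac1k+\frac1{k^2}\sum_{i\ne j}\mathbb E_w(-1)^{w_i+w_j}\gamma_{ij}(w).$$

Pair $w$ with the word $w'$ obtained by flipping bit $i$, and use $|\gamma_{ij}(w)-\gamma_{ij}(w')|\le4W(Q_w,Q_{w'})$. □

## 3 A family of sparse projectors

The construction uses integers $D\ge2$ and $t$. We choose $t$ after all the accuracy parameters. The symbol $o(1)$ refers to $t\to\infty$, uniformly over the complexes, words and tables below. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_q$ for the $L^q$ norm on a probability space.

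### 3.1 Sampling in a complex

We use the following known fact on high-dimensional expanders. It follows from the bounded-degree construction of [10] and the random walk bound of [11], applied in each link (see also [6]).

**Fact** *For every $d\ge3$ and $\gamma>0$, there are $\Delta$ and arbitrarily large families $\mathcal F$ of $d$-element sets, called facets, with each vertex in at most $\Delta$ facets, such that the following holds. Let $U$ be a subset of a facet and $1\le j\le d-|U|$. Draw a uniform facet $\Phi\supset U$, then a uniform $j$-subset $S$ of $\Phi\setminus U$. Every real function $y$ satisfies*

$$\operatorname{Var}\mathbb E[y(S)\mid\Phi]\le\Big(\frac j{d-|U|}+\gamma\Big)\operatorname{Var}y(S).$$

Take $d=Dt(2t+1)$ and $\gamma=1/(2t)$. From now on, $\Phi$ is a uniform facet and, given $\Phi$, the vertices $v_1,v_2,\dots$ are independent and uniform in $\Phi$. We write $v_{\le i}=(v_1,\dots,v_i)$.

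**Lemma 1** (Few vertices reveal little) *Let $y=y(v_1,\dots,v_s)$ be vector-valued, with $|y|\le1$ and $s\le Dt$. Let $0\le i\le i'\le s$, with $i'$ bounded independently of $t$.*

(a) *Given any value of $v_{\le i}$, the variance of $\mathbb E[y\mid\Phi,v_{\le i}]$ is at most $1/t$.*

(b) *If $s\ge t$ and $y$ is symmetric in $v_{i+1},\dots,v_s$, then*

$$\mathbb E\big|\,\mathbb E[y\mid\Phi,v_{\le i'}]-\mathbb E[y\mid v_{\le i}]\,\big|^2=o(1).$$

*The same holds with $\Phi$ removed from the conditioning.*

*Proof* (a) Let $U=\{v_1,\dots,v_i\}$. Condition on the pattern of coincidences of the remaining vertices with each other and with $U$. This pattern is independent of $\Phi$. The new vertices then form a uniform subset of $\Phi\setminus U$, in uniform order. Average $y$ over the orders, apply the Fact to each coordinate, and average over patterns by convexity.

(b) Suppose $i'>i$, and fix $\Phi$ and $v_{\le i}$. Split the other variables into $\lfloor(s-i)/(i'-i)\rfloor$ groups of size $i'-i$. The centered conditional expectations of $y$ given each group are projections onto orthogonal subspaces, and they have equal norms. Each is thus $o(1)$, and (a) gives the claim. The case $i'=i$ is (a), and the last assertion is Jensen's inequality. □

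### 3.2 Codes and tables

We place a Tanner code [19] on the complex. Form a multigraph with one edge for each facet and each pair of its vertices. Let $E$ be its edge set, and $E_v$ the set of edges at $v$. Note that $v_1$ is distributed as a random endpoint of a uniform edge.

For large $t$, the Gilbert–Varshamov bound provides linear codes $K_v\subset\mathbb F_2^{E_v}$ with codimension at most $|E_v|/4$ and distance at least $|E_v|/25$. The code

$$K=\{a\in\mathbb F_2^E:\ a|_{E_v}\in K_v\text{ for all }v\}$$

has dimension at least $|E|/2$. Hence there is $E_0\subset E$, with $|E_0|\ge|E|/2$, such that every word $w\in\mathbb F_2^{E_0}$ extends to an element of $K$. These words will index our matrices.

Say that a vertex $u$ *sees* $c\in K_v$ if $c$ is nonzero on some edge of $E_v\cap E_u$. For $c\ne0$ and given $v_1=v$, the vertex $v_2$ sees $c$ with probability at least $1/25$. Lemma 1(a) and Chebyshev's inequality give

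$$\Pr[\text{fewer than }d/50\text{ vertices of }\Phi\text{ see }c\mid v_1=v]=o(1).\tag{2}$$

A *label* of a tuple $S=(v_1,\dots,v_s)$ is a tuple $b=(b_1,\dots,b_s)$ with $b_i\in K_{v_i}$. It is *$w$-valid* if the $b_i$ agree with each other, and with $w$, on all common edges. The $w$-valid labels of $S$ form a nonempty affine space.

By padding with zeros, we regard all the $\mathbb F_2^{E_v}$ as subspaces of $\Sigma=\mathbb F_2^{d\Delta}$. A *slot* is a pair $\xi_i=(v_i,\lambda_i)$, where the $\lambda_i$ are independent and uniform in $\Sigma$.

A *table of order $s$* is a real **symmetric** function $g(\xi_1,\dots,\xi_s)$, defined when the vertices lie in a common facet. It does not depend on $\Phi$. We expand it as

$$g(\xi_1,\dots,\xi_s)=\sum_{b\in\Sigma^s}\hat g_S(b)\,(-1)^{\sum_i\lambda_i\cdot b_i}.$$

The table is *$w$-valid* if every $\hat g_S$ is supported on $w$-valid labels. If these labels form the affine space $b^0+V$, this means that translating $\lambda$ by $u\in V^\perp$ multiplies $g$ by $(-1)^{u\cdot b^0}$. Therefore *an odd function of a $w$-valid table is $w$-valid*.

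Split the slots into a group $\xi$ of size $a$ and a group $\zeta$ of size $s-a$. Draw independent copies $\xi',\zeta'$ from the same facet, and define

$$p_a(g)=\mathbb E\,g(\xi,\zeta)g(\xi',\zeta)g(\xi,\zeta')g(\xi',\zeta'),\qquad p(g)=\max_{t\le a\le s-t}p_a(g),$$

with $p(g)=0$ if $s<2t$. Two applications of the Cauchy–Schwarz inequality give

$$\big|\mathbb E\,g(\xi,\zeta)\,u(\Phi,\xi)\,u'(\Phi,\zeta)\big|\le p_a(g)^{1/4}\qquad\text{whenever }|u|,|u'|\le1.\tag{3}$$

### 3.3 An isometry with nearly Gaussian output

Let $\mathcal H$ be the space of tuples $f=(f_1,\dots,f_D)$, where $f_j$ is a table of order $jt$, with $\|f\|_2^2=\sum_j\|f_j\|_2^2$.

For $r\ge D$, draw $r$ blocks of $t$ slots from $\Phi$, and independent uniform signs $\sigma_1,\dots,\sigma_r$. For a set $J$ of blocks, let $\xi_J$ be their slots and $\sigma_J=\prod_{i\in J}\sigma_i$. Define

$$B_rf=\sum_{1\le|J|\le D}\binom r{|J|}^{-1/2}\sigma_J\,f_{|J|}(\xi_J).$$

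The $\sigma_J$ are orthonormal, so $\|B_rf\|_2=\|f\|_2$. The next proof uses Stein's method in the form developed in [17].

**Lemma 2** (Gaussian bound) *There is a constant $c_D$, depending only on $D$, with the following property. Let $0<\kappa<1\le M$, and suppose that $|f_j|\le M$ for all $j$. With $p=\max_jp(f_j/M)$,*

$$\|B_rf\|_1\le\sqrt{2/\pi}\,\|f\|_2+\kappa+c_D\kappa^{-2}M^3\big(r^{-1/2}+p^{1/8}\big).$$

*Proof* Fix the slots and write $F=B_rf=\sum_Jc_J\sigma_J$. Let $\partial_iF=\sum_{J\ni i}c_J\sigma_{J\setminus i}$, and set

$$z^2=\sum_Jc_J^2,\qquad G=\sum_J\frac{c_J}{|J|}\sigma_J,\qquad\Gamma=\sum_i\partial_iF\,\partial_iG.$$

For every function $\psi$ of the signs, $\mathbb E_\sigma F\psi=\sum_i\mathbb E_\sigma\,\partial_iG\,\partial_i\psi$.

The equation $\varphi'(u)-u\varphi(u)=|u|-\sqrt{2/\pi}$ has a solution whose derivative is bounded by $1$ and is $2$-Lipschitz [4, Lemma 2.4]. Taking $\psi=\varphi(F/z)$ and applying Taylor's formula, we obtain

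$$\mathbb E_\sigma|F|\le\sqrt{2/\pi}\,z+\frac1z\mathbb E_\sigma|\Gamma-z^2|+\frac2{z^2}\sum_i\mathbb E_\sigma|\partial_iG|(\partial_iF)^2.\tag{4}$$

We use (4) when $z>\kappa$, and $\mathbb E_\sigma|F|\le\kappa$ otherwise.

Both $\partial_iF$ and $\partial_iG$ have second moment at most $M^2D^2/r$. Bonami's inequality, $\|u\|_4^2\le3^D\|u\|_2^2$ in degree at most $D$ [18], bounds the last sum in (4) by $3^DD^3M^3r^{-1/2}$.

Next,

$$\Gamma-z^2=\sum_{J_1\ne J_2}\frac{|J_1\cap J_2|}{|J_2|}\,c_{J_1}c_{J_2}\,\sigma_{J_1}\sigma_{J_2}.$$

Square this and average over signs and slots. Only quadruples $(J_1,\dots,J_4)$ that cover each block an even number of times survive. Fix their sizes, with sum $2k$. The binomial factors are $O_D(r^{-k})$. There are $O_D(r^{k-1})$ quadruples that cover some block four times, and $O_D(r^k)$ others.

In a quadruple of the second kind, $J_1$ and $J_2$ are distinct and intersect. After exchanging them if necessary, both $J_1\cap J_2$ and $J_1\setminus J_2$ are nonempty. Fix $\Phi$ and the slots outside $J_1$. The second factor then depends only on $J_1\cap J_2$, and the third and fourth only on $J_1\setminus J_2$. By (3), the mean of the product of the four tables is at most $M^4p^{1/4}$ in absolute value.

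Thus $\mathbb E(\Gamma-z^2)^2=O_D\big(M^4(r^{-1}+p^{1/4})\big)$. Average (4) over the slots and use $\mathbb Ez\le\|f\|_2$. □

### 3.4 The projectors

Set $\kappa=\varepsilon/13$. For odd $r$, write the majority function as

$$\operatorname{Maj}_r(y)=\sum_Ja_{r,|J|}\binom r{|J|}^{-1/2}\prod_{i\in J}y_i .$$

As $r\to\infty$, we have $a_{r,j}\to a_j$ with $\sum_{j\ge1}a_j^2=1$ [18, Sect. 5.3]. Choose $D\ge2$ with $\sum_{j=1}^Da_j^2>1-\kappa$, and let $L=\lceil\kappa^{-2}\rceil$. Starting from $M_1=1$, choose increasing odd integers $r_1,\dots,r_L\ge D$ and numbers $M_{\ell+1}$ with

$$\sum_{j=1}^Da_ja_{r_\ell,j}\ge1-\kappa,\qquad c_D\kappa^{-2}M_\ell^3r_\ell^{-1/2}\le\kappa,\qquad M_{\ell+1}=M_\ell\,r_\ell^{D/2}/\kappa.\tag{5}$$

None of these depends on $t$. Several scales are needed because Lemma 2 applies only to bounded tables.

Let $\Omega$ be the set of all choices of a scale $\ell\le L$, a facet $\Phi$, $r_Lt$ slots in $\Phi\times\Sigma$, and $r_L$ signs. Its size $n$ is a constant multiple of $|\mathcal F|$. Give $\Omega$ the uniform law, and define the isometry $B:\mathcal H\to L^2(\Omega)$ by using $B_{r_\ell}$ at scale $\ell$.

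Let $P_w$ be the orthogonal projector of $\mathcal H$ onto the tuples of $w$-valid tables. It deletes Fourier coefficients, separately for each $S$. Our matrices are

$$Q_w=BP_wB^*,\qquad\text{so that}\qquad x^\top Q_wx=n\,\|P_wB^*x\|_2^2 .$$

**Lemma 3** (Sparsity and value) *Each $Q_w$ is an orthogonal projector with $\operatorname{val}(Q_w)\ge(1-2\kappa)n$. For some $C$ independent of $n$, it has at most $C$ nonzero entries per row, and flipping one bit of $w$ changes at most $C$ entries.*

*Proof* Since $B$ is an isometry, $Q_w$ is an orthogonal projector. An entry vanishes unless the two corresponding facets intersect. Flipping the bit of an edge affects an entry only if both facets contain an endpoint of that edge. The degree bound $\Delta$ thus gives $C$.

Extend $w$ to $a\in K$ and put $\chi(v,\lambda)=(-1)^{\lambda\cdot a|_{E_v}}$. The tables $f_j=a_j\prod_{i\le jt}\chi(\xi_i)$ are $w$-valid, and $\|f\|_2\le1$. Let $y_i$ be $\sigma_i$ times the product of $\chi$ over block $i$. At scale $\ell$, set $x=\operatorname{Maj}_{r_\ell}(y)$. Then (5) gives

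$$\|P_wB^*x\|_2\ge\mathbb E[x\,Bf]\ge1-\kappa.\qquad\square$$

## 4 Structure of the solutions beyond $2/\pi$

### 4.1 From Boolean vectors to tables

Given $w$ and a Boolean vector $x$, let $f=P_wB^*x$. For $\ell\le L$ and $j\le D$, let $g_{\ell,j}$ be the table $f_j/M_\ell$ clipped to $[-1,1]$. Clipping is odd, so this table is $w$-valid. Define $\beta_0>0$, independent of $t$, by $c_D\kappa^{-2}M_L^3\beta_0^{1/8}=\kappa$.

**Lemma 4** (Large value) *If $x^\top Q_wx>(2/\pi+10\kappa)n$, then $p(g_{\ell,j})\ge\beta_0$ for some $\ell,j$.*

*Proof* Suppose the contrary. At scale $\ell$, split each $f_j$ into three tables: $M_\ell g_{\ell,j}$, the remainder where $M_\ell<|f_j|\le M_{\ell+1}$, and the remainder where $|f_j|>M_{\ell+1}$. We bound their contributions to $\|B_{r_\ell}f\|_1$.

- The first part contributes at most $\sqrt{2/\pi}\,\|f\|_2+3\kappa$, by Lemma 2.
- The second part contributes at most its $L^2$ norm. The supports are disjoint for different $\ell$, and $\|f\|_2\le1$. So the average contribution is at most $L^{-1/2}\le\kappa$.
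- The third part contributes at most $r_\ell^{D/2}\sum_j\|f_j\|_2^2/M_{\ell+1}\le\kappa$.

Hence

$$\|f\|_2^2=\mathbb E[x\,Bf]\le\|Bf\|_1\le\sqrt{2/\pi}\,\|f\|_2+5\kappa\le\tfrac12\big(2/\pi+\|f\|_2^2\big)+5\kappa,$$

which contradicts the hypothesis. □

### 4.2 From tables to popular labels

Let $g$ be a $w$-valid table of order $s\in[2t,Dt]$, with $|g|\le1$. By Parseval's identity, $\nu_S=\hat g_S^{\,2}$ is a measure of mass at most $1$ on the $w$-valid labels of $S$. Let $\nu_S^m$ be its marginal on the first $m$ components. For an $m$-tuple $I$, put

$$\mu_I=\mathbb E[\nu_S^m\mid v_{\le m}=I],\qquad e_m(g)=\mathbb E|\mu_I|^2 .$$

When $e_m(g)$ is not small, many tuples $I$ have a label of substantial mass. The first step below adapts the swap argument of the product test [9].

**Lemma 5** (Popular labels) *For each fixed even $m\ge2$, we have $p(g)\le e_m(g)+o(1)$.*

*Proof* *Step 1: $p(g)\le p_m(g)+o(1)$.* Since $p_a=p_{s-a}$, we may assume $t\le a\le s/2$. Fix $\Phi$ and consider $g\otimes g$. The operators that exchange the two copies of slot $i$ are commuting self-adjoint involutions. Their joint spectral measure at $g\otimes g$ is a permutation-invariant measure of mass at most $1$ on the sets $Y\subset\{1,\dots,s\}$. The contribution of $\Phi$ to $p_a$ is the integral of $(-1)^{|Y\cap\{1,\dots,a\}|}$.

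Condition on $|Y|$ and put $u=1-2|Y|/s$. With $m$ in place of $a$, the mean of this sign is $u^m+o(1)$. For $a$ itself, fix $k$ and consider the pairs $\{i,a+i\}$ with $i\le k$. If $Y$ splits one of them, exchanging the first split pair reverses the sign. So the mean is at most the probability that no pair is split, namely $((1+u^2)/2)^k+o(1)$.

Since $m$ is even, $\sup_{|u|\le1}[((1+u^2)/2)^k-u^m]$ tends to $0$ as $k\to\infty$. This proves Step 1.

*Step 2: reduction to a matrix.* For labels $b,b'$ of $I=v_{\le m}$, set

$$R_S(b,b')=\sum_{b''}\hat g_S(b,b'')\,\hat g_S(b',b''),\qquad\bar R=\mathbb E[R_S\mid\Phi,I].$$

Write the first $m$ slots as $(I,\lambda)$. Jensen's inequality and Parseval's identity give

$$p_m(g)\le\mathbb E_{\Phi,I,\zeta,\zeta'}\big(\mathbb E_\lambda\,g(I,\lambda,\zeta)\,g(I,\lambda,\zeta')\big)^2=\mathbb E\|\bar R\|^2 .$$

The diagonal of $R_S$ is $\nu_S^m$. By Lemma 1(a), the diagonal of $\bar R$ contributes $e_m(g)+o(1)$.

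*Step 3: the other entries are negligible.* By symmetry, it suffices to treat the entries with $b_1+b_1'=c\ne0$. Let $R_S^c$ be that part of $R_S$, and let $q_S(c)=\sum_{b_1}\nu_S^1(b_1)\nu_S^1(b_1+c)$. Since $R_S\succeq0$, we have $\|R_S^c\|^2\le q_S(c)$. By validity, $R_S^c=0$ as soon as one of $v_{m+1},\dots,v_s$ sees $c$. Thus $\|R_S^c\|\le y(c)$, where

$$y(c)=\sqrt{q_S(c)}\ \mathbf 1[\text{fewer than }m\text{ of }v_2,\dots,v_s\text{ see }c],\qquad c\in K_{v_1}\setminus\{0\}.$$

The vector $y$ has norm at most $1$ and is symmetric in $v_2,\dots,v_s$. By Lemma 1(b), these entries contribute at most

$$\mathbb E\big|\mathbb E[y\mid\Phi,I]\big|^2=\mathbb E\big|\mathbb E[y\mid v_1]\big|^2+o(1).$$

By the Cauchy–Schwarz inequality, the last expectation is at most the largest conditional probability of the event in the indicator, over all $v_1$ and $c\ne0$. This is $o(1)$ by (2). □

## 5 Instability

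### 5.1 A gap between systems of lists

Consistent local lists on a high-dimensional expander behave like covering spaces [2,5]. We do not need to glue them into a global codeword. We only need that two such systems are either close or far apart, an overlap gap in the sense of [8].

Fix $0<\beta\le1/4$ and $\eta=\beta/200$. Choose an even $m_0\ge2$ such that

$$m(4/\beta)^2(49/50)^m\le\eta/2\qquad\text{for all }m\ge m_0 .$$

Fix $m\ge m_0$, and let $I=(v_1,\dots,v_m)$ and $I'=(v_{m+1},\dots,v_{2m})$. Labels of $I$ and $I'$ are *compatible* if they agree on all common edges.

A *system* $H$ consists of a set $H_I$ of labels for each $m$-tuple $I$, and of lists $\Lambda_v\subset K_v$ of size at most $2/\beta$. The pair $(I,I')$ is *defective* if some $b\in H_I$ has a component $b_i\notin\Lambda_{v_i}$, or has no compatible label in $H_{I'}$. The system is *closed* if this happens with probability at most $\eta$. We set $\operatorname{dist}(H,H')=\Pr[H_I\ne H'_I]$.

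**Lemma 6** (Gap) *For large $t$, the distance between two closed systems is at most $12\eta$ or at least $1-12\eta$.*

*Proof* By (2) and the choice of $m_0$, the following two properties hold with probability at least $1-5\eta$:

- neither $(I,I')$ nor $(I',I)$ is defective for either system;
- for each $i\le m$, the difference of any two distinct words of $\Lambda_{v_i}\cup\Lambda'_{v_i}$ is seen by a vertex of $I'$.

On this event, $H_{I'}=H'_{I'}$ implies $H_I=H'_I$. Indeed, each $b\in H_I$ is compatible with some $b'\in H_{I'}=H'_{I'}$, which is compatible with some $b''\in H'_I$. No vertex of $I'$ sees any $b_i+b_i''$, so $b=b''$. The reverse inclusion is symmetric.

Let $q=\operatorname{dist}(H,H')$. The tuples $I,I'$ are independent given $\Phi$, so Lemma 1(a) with $i=0$ gives

$$5\eta\ge\Pr[H_I\ne H'_I,\ H_{I'}=H'_{I'}]\ge q-q^2-1/t .$$

Thus $q(1-q)\le6\eta$. □

It follows that $\operatorname{dist}<1/2$ is an equivalence relation on closed systems. The empty system is closed, and we call its class *trivial*.

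### 5.2 Valid tables must jump

Let $w$ be uniform in $\mathbb F_2^{E_0}$, and obtain $w'$ by flipping a uniformly chosen bit.

**Proposition 4** (No stable choice of tables) *Let $0<\beta\le1/4$, let $t$ be large enough in terms of $\beta$ and $D$, and let $2t\le s\le Dt$. For each $w$, fix a law on the $w$-valid tables of order $s$ bounded by $1$. Given $(w,w')$, let $(g,g')$ be any coupling of the two corresponding laws. If $\mathbb E\,p(g)\ge4\beta$, then*

$$\mathbb E\min_\pm\|g\pm g'\|_2\ge\beta^2/16 .$$

*Proof* Put $\omega=\beta^2\eta^2/9$ and $T=\lceil6/(\beta\omega\eta^2)\rceil$. Since $0\le e_m\le1$, some $m\in\{m_0,2m_0,\dots,2^{T-1}m_0\}$ satisfies

$$\mathbb E[e_m(g)-e_{2m}(g)]\le1/T.\tag{6}$$

We take $t$ large enough for all these values of $m$. Draw an independent threshold $\tau$, uniform in $[\beta,2\beta]$, and define

$$H_I=\{b:\ \mu_I(b)>\tau\},\qquad\Lambda_v=\{c:\ \mu_v(c)>\beta/2\}.$$

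Define $H'$ from $g'$ with the same $\tau$. Lemma 5 gives $\mathbb E\max_b\mu_I(b)\ge\mathbb E\,e_m(g)\ge3\beta$, and therefore

$$\Pr[H_I\ne\emptyset]\ge\beta.\tag{7}$$

*Step 1: $H$ is closed with probability at least $1-\eta$.* If $b\in H_I$ and $b_i\notin\Lambda_{v_i}$, then the $i$th marginal of $\mu_I$ is at distance at least $\beta/2$ from $\mu_{v_i}$. This has probability $o(1)$ by Lemma 1(b).

Now let $\mu=\mu_{(I,I')}$, with marginals $\mu^1$ on $I$ and $\mu^2$ on $I'$. By Lemma 1(b), they are within $o(1)$ of $\mu_I$ and $\mu_{I'}$ in mean square. The quantity $|\mu^1|^2-|\mu|^2$ is nonnegative, and its mean is at most $1/T+o(1)$ by (6). Outside an event of probability $\eta^2/3+o(1)$, we thus have

$$|\mu^1-\mu_I|\le\omega,\qquad|\mu^2-\mu_{I'}|\le\omega,\qquad|\mu^1|^2-|\mu|^2\le\beta\omega/2 .$$

In this case, let $b\in H_I$ and choose $b'$ maximizing $\mu(b,b')$. Then $\mu^1(b)\ge\beta/2$ and

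$$\mu^1(b)\big(\mu^1(b)-\mu(b,b')\big)\le|\mu^1|^2-|\mu|^2 .$$

Hence $\mu(b,b')\ge\mu_I(b)-2\omega>0$. So $b'$ is compatible with $b$, and $\mu_{I'}(b')\ge\mu_I(b)-3\omega$.

It follows that $b'\in H_{I'}$, unless $\tau$ falls within $3\omega$ below $\mu_I(b)$. At most $1/\beta$ labels have mass above $\beta$, so this exception has probability at most $3\omega/\beta^2=\eta^2/3$. Altogether $(I,I')$ is defective with probability at most $\eta^2$, and Markov's inequality proves Step 1.

*Step 2: a nontrivial class nearly determines $w$.* Suppose that two systems of one nontrivial class consist of $w^0$-valid and $w^1$-valid labels, respectively. By Lemma 6, their sets at $I$ are equal and nonempty with probability at least $1-24\eta$. On this event, $w^0$ and $w^1$ agree on $E_0\cap E_{v_1}$. They therefore differ in at most $24\eta|E|\le|E_0|/4$ bits.

*Step 3: the class often changes.* Fix $\tau$ and a nontrivial class, and let $\phi(w)$ be the probability, given $w$, that $H$ belongs to it. By Step 2, $\phi$ is supported in a Hamming ball of radius $|E_0|/4$. At any point of this ball, at most a quarter of the flips move towards the center.

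Given $(w,w')$, the probability that both $H$ and $H'$ lie in the class is at most the value of $\phi$ at the word farther from the center. The mean of that value is at most $\frac12\mathbb E\phi$.

Let $q$ be the probability that $H$ lies in some nontrivial class. Summing over classes and averaging over $\tau$, the systems $H$ and $H'$ lie in the same nontrivial class with probability at most $q/2$. By (7) and Step 1, $q\ge\beta-13\eta$. So they are closed and inequivalent with probability at least $q/2-\eta\ge\beta/4$, and

$$\mathbb E\operatorname{dist}(H,H')\ge\beta/8 .$$

On the other hand, averaging over the threshold gives

$$\mathbb E_\tau\operatorname{dist}(H,H')\le\frac1\beta\,\mathbb E_I\sum_b|\mu_I(b)-\mu'_I(b)|\le\frac1\beta\,\mathbb E_S\sum_b\big|\hat g_S(b)^2-\hat g'_S(b)^2\big|\le\frac2\beta\min_\pm\|g\pm g'\|_2 .$$

The two estimates prove the claim. □

### 5.3 Proofs of the main results

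*Proof of Theorem 1* Take the parameters of Sect. 3.4, set $\beta=\kappa\beta_0/(4LD)$, and fix $t$ as in Proposition 4. This fixes $d$, $\Delta$ and $C$. We then let $|\mathcal F|$ grow. Lemma 3 gives (i).

Consider a rule with ratio $2/\pi+\varepsilon$ on the matrices $Q_w$. Its output satisfies

$$\mathbb E\,x^\top Q_wx\ge(2/\pi+13\kappa)(1-2\kappa)n\ge(2/\pi+11\kappa)n .$$

As $x^\top Q_wx\le n$, the hypothesis of Lemma 4 holds with probability at least $\kappa$. Hence $\mathbb E\,p(g_{\ell,j})\ge4\beta$ for some fixed $\ell$ and $j\ge2$.

Couple $x=x(Q_w)$ and $x'=x(Q_{w'})$ optimally, and let $g,g'$ be the resulting tables of index $(\ell,j)$. Clipping and $P_wB^*$ are nonexpansive. The matrix $Q_w-Q_{w'}$ has operator norm at most $1$ and at most $C$ nonzero entries. Thus

$$\min_\pm\|g\pm g'\|_2\le2\sqrt{h(x,x')}+\sqrt{C/n}.$$

For large $n$, Proposition 4 and Jensen's inequality give $\mathbb E_{w,w'}W(Q_w,Q_{w'})\ge(\beta^2/64)^2$. This proves (ii). □

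*Proof of Theorem 2* Proposition 2 settles the case $n\delta_n\to0$. Proposition 1 gives $\rho^\star\ge2/\pi$ when $\delta_n\log n\to0$.

For the upper bounds, note that every matrix on the segment between $Q,Q'\succeq0$ has value at least half the smaller of their two values.

Suppose that $\liminf n\delta_n>0$. A pair given by Theorem 1 satisfies $\|Q-Q'\|_B\le C$. Its segment can therefore be cut into a bounded number of steps of relative size at most $\delta_n$. Stability and the triangle inequality would force $W(Q,Q')\to0$. So no stable sequence has ratio $2/\pi+\varepsilon$.

If $\liminf\delta_n\log n>0$, the same subdivision applies to the pairs of Proposition 3. The ratio of a stable sequence then tends to $0$ along the powers of two. □

## 6 Conclusion

For positive semidefinite Boolean quadratic maximization, the limit met by the spherical dualization is a limit of the problem itself. Across the range $1/n\lesssim\delta_n\ll1/\log n$, a positive multiplier on the entropic spherical constraint, followed by hyperplane rounding, comes arbitrarily close to the best ratio of any stable rule. Greater accuracy becomes possible only below the scale $1/n$, where stable rules can approach the optimum.

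These are worst-case asymptotic statements, and the constants in Theorem 1 are very large. Our projectors need not be graph Laplacians, so the argument does not decide whether beating the Goemans–Williamson ratio for max-cut also requires linear sensitivity.
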